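# A Dichotomy for Integral Inverse Optimization over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an integral inverse optimization problem, a leader changes the costs of a follower by integers, as little as possible, until a required solution is optimal. For some lower-level problems the integrality constraint costs nothing, while for others it raises the optimal value.

We determine which case occurs for every finite constraint language, that is, for every fixed finite set of hard or integer-valued constraint types over a finite domain. The leader may change the cost of each value of each variable. Only two extremes occur. For the languages of the first kind, every instance has an integral $\ell_1$-optimal modification, and the integral inverse problem is solvable in polynomial time for every fixed $\ell_p$-norm with $p\in\mathbb N\cup\{\infty\}$. For all other languages and every $\varepsilon>0$, the ratio between the integral and the continuous $\ell_1$-optimum reaches $n^{1-\varepsilon}$ on instances with $n$ variables. Moreover, for $1\le p<\infty$, approximating the integral optimum within $n^{(1-\varepsilon)/p}$ is $\Sigma_2^{\mathrm P}$-hard. Both exponents are best possible. The boundary is the same for the optimistic and the pessimistic version, and it is the known boundary between polynomial and $\mathcal{NP}$-hard lower-level problems.

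## 1 Introduction

An inverse optimization problem asks how far a cost vector is from one that makes a given solution optimal. If costs can only move in whole units, two questions arise. Does this restriction change the answer, and does it make the answer harder to compute? We settle both questions for all lower-level problems that are defined by a finite list of constraint types over a finite domain.

Formally, we consider bilevel problems

$$\begin{aligned} \min_{w}\quad & \|w\|_p\\ \text{s.t.}\quad & y^0\in\operatorname*{arg\,min}_{y\in D^V}\ f(y)+\sum_{v\in V}w_{v,y_v}\\ & w\in\mathbb Z^{V\times D}.\end{aligned}$$

Here $D$ is a finite set of labels, and $f$ is a sum of label costs and of constraints from a fixed set $\Gamma$, called the language. Different languages give, for example, the stable set, max cut, min cut and closure problems, weighted satisfiability problems and minimum cost homomorphism problems. The displayed version is the *optimistic* one. In the *pessimistic* version, $y^0$ has to be the only minimizer.

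With continuous modifications, the inverse problem is about as hard as the lower-level problem. Polynomial solvability carries over for $\ell_1$ and $\ell_\infty$ [AO01], and the inverse mixed-integer program (MIP) is co$\mathcal{NP}$-complete [BR21].

Integral modifications have been considered for the knapsack problem [RFS13], for approximation algorithms [ABSS18] and for box totally dual integral polyhedra [FM22]. Our starting point is the work of Ley and Merkert [LM26]. They show that integrality is free for totally unimodular (TU) systems and for spanning trees. They also give examples where it is not, including the polynomial-time solvable matching problem. They report knowing no case in which integrality changes the complexity class, and they ask whether the integral inverse MIP lies in co$\mathcal{NP}$ for $1<p<\infty$. Ari and Hildebrand [AH26] rule out one approach to that question but leave it open.

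Completeness for $\Sigma_2^{\mathrm P}$ is known for related bilevel problems, such as defining set problems [Joh11], interdiction [GW23] and *partial* inverse problems [GHJ+26]. For the lower-level problems considered here, Takhanov [Tak10] and Kolmogorov and Živný [KŽ13] proved that every language is either polynomial or $\mathcal{NP}$-hard.

In this paper, we show that the same boundary decides whether integrality is free. On one side, the feasible modifications form a box-integral polyhedron, in the optimistic and in the pessimistic version. This gives a min-max formula and polynomial algorithms. On the other side, every language has an almost linear integrality gap for $\ell_1$. For every finite $p$, it is then $\Sigma_2^{\mathrm P}$-hard to improve on the exponent that plain rounding achieves. Thus, unless $\mathcal P=\mathcal{NP}$, *a language is solvable in polynomial time if and only if its $\ell_1$ inverse problem always has an integral optimal solution.* In particular, no language has a worst-case gap of $2$, of $\log n$ or of $\sqrt n$.

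The hardness construction also applies to the knapsack problem. Unless $\mathcal{NP}=\text{co}\mathcal{NP}$, this gives a negative answer to the question on $p$-norms. Under the same assumption, the co$\mathcal{NP}$-membership for $\ell_1$ stated in [LM26] does not hold. We locate the error in Section 4.4.

Section 2 defines the model and states the dichotomy. Section 3 treats the languages with integral optimal solutions, and Section 4 treats all others.

## 2 Languages with and without Conflicts

A *language* is a finite set $\Gamma$ of functions $\varphi:D^k\to\mathbb Z\cup\{\infty\}$, whose arities may differ. The value $\infty$ expresses a hard constraint. An *instance* of $\Gamma$ has a set $V$ of $n$ variables and an objective

$$f(y)=\sum_{v\in V}d_{v,y_v}+\sum_{i}\varphi_i(y_{v_{i1}},\dots,y_{v_{ik_i}}),\qquad y\in D^V,$$

with $\varphi_i\in\Gamma$ and arbitrary label costs $d\in\mathbb Z^{V\times D}$. Constraints may be repeated, and so may the variables within a constraint. We write $Y=\{y:f(y)<\infty\}$ and let $\chi(y)\in\{0,1\}^{V\times D}$ be the incidence vector of $y$.

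For a required solution $y^0\in Y$ and $\mu\in\{0,1\}$, let

$$W_\mu=\left\{w\in\mathbb R^{V\times D}: w^\top(\chi(y)-\chi(y^0))\ge f(y^0)-f(y)+\mu\ \ \forall y\in Y\setminus\{y^0\}\right\}.$$

The integer points of $W_0$ are the feasible modifications of the optimistic problem. Those of $W_1\subseteq W_0$ are the feasible modifications of the pessimistic problem. We put

$$\mathrm{cont}_{p,\mu}=\min\{\|w\|_p:w\in W_\mu\},\qquad \mathrm{int}_{p,\mu}=\min\{\|w\|_p:w\in W_\mu\text{ integral}\}.$$

The *projection* of an objective $g$ onto two distinct variables $v,u$ is the function $h(a,b)=\min\{g(y):y_v=a,\ y_u=b\}$.

**Definition 2.1.** A language has a *conflict* if there are labels $a\ne b$ and a projection $h$ of some instance such that $h(a,a)$, $h(a,b)$ and $h(b,a)$ are finite and
$$h(a,a)+h(b,b)>h(a,b)+h(b,a).$$

This is the *soft self-loop* of [KŽ13]. The definition does not change if we allow label costs in $\mathbb Q\cup\{\infty\}$. Indeed, we can clear denominators by repeating constraints, and then replace each infinite label cost by a large integer.

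The stable set constraint $y_1+y_2\le1$ has a conflict. So do the max cut objective, the clause $y_1\wedge y_2\Rightarrow y_3$ and the parity constraint on three variables. A language has no conflict if its functions are all submodular for one linear order of $D$. Neither has a language of constraints $y_2=\pi(y_1)$ with permutations $\pi$.

**Theorem 2.2.** *Let $\Gamma$ be a language and $\mu\in\{0,1\}$.*

*(a) Suppose that $\Gamma$ has no conflict. Then, for every instance and every required solution, the intersection of $W_\mu$ with any integral box is an integral polytope, and $\mathrm{int}_{1,\mu}=\mathrm{cont}_{1,\mu}$. For fixed $p\in\mathbb N\cup\{\infty\}$, an optimal integral modification can be found in polynomial time.*

*(b) Suppose that $\Gamma$ has a conflict, and let $\varepsilon\in(0,1)$. Then there are instances with arbitrarily large $n$ and $\mathrm{int}_{1,\mu}\ge n^{1-\varepsilon}\,\mathrm{cont}_{1,\mu}>0$. For fixed $p\in[1,\infty)$, approximating $\mathrm{int}_{p,\mu}$ within a factor of $n^{(1-\varepsilon)/p}$ is $\Sigma_2^{\mathrm P}$-hard. For fixed $p\in\mathbb N$, deciding whether $\mathrm{int}_{p,\mu}\le\gamma$ for a given $\gamma\in\mathbb Q$ is $\Sigma_2^{\mathrm P}$-complete.*

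The lower-level problem is polynomial in case (a), see Lemma 3.5, and $\mathcal{NP}$-hard in case (b) [KŽ13, Theorem 9].

For $D=\{0,1\}$, the usual model with one coefficient per variable is obtained by fixing $w_{v,0}=0$. The theorem holds in that model too. Part (a) is proved with bounds on $w$. The modifications constructed for part (b) change one label per variable, and raising $w_{v,0}$ has the same effect as lowering $w_{v,1}$.

For larger domains, it matters that each label has its own cost. If an integer variable has only a single coefficient, integrality can fail even for submodular constraints, as in [LM26, Figure 1].

## 3 Inverse Problems without Conflicts

We first order the labels so that the lower-level objective becomes submodular. Afterwards, we derive integrality and the algorithm.

### 3.1 Ordering the Labels

Given a linear order of the labels for each variable, $y\wedge y'$ and $y\vee y'$ denote the componentwise minimum and maximum.

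It is known that instances of the tractable languages can be reordered to become submodular, see [CDG+15], which builds on [CCJ08, KŽ13]. We include a direct proof from Definition 2.1. Its first step follows [KŽ13], and its third step resembles Gallai's treatment of transitive orientations [Gal67].

**Lemma 3.1.** *Suppose that $\Gamma$ has no conflict. For every instance, there are linear orders of $D$, one for each variable, such that $Y$ is closed under $\wedge$ and $\vee$ and every constraint satisfies*
$$\varphi_i(y\wedge y')+\varphi_i(y\vee y')\le\varphi_i(y)+\varphi_i(y')\qquad\forall y,y'\in Y.$$
*In particular, $f$ is submodular.*

*Proof.* At each variable, discard the labels that no solution in $Y$ uses. We regard the labels of different variables as distinct. For a label $a$ of $v$, let $N_u(a)=\{y_u:y\in Y,\ y_v=a\}$.

Let $\mathcal F$ consist of all objectives obtained by giving the constraints of $f$ positive integer multiplicities and choosing finite rational label costs. All of them have the feasible set $Y$.

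An *arc* at $v$ is an ordered pair $ab$ of distinct labels of $v$. It is *linked* to an arc $a'b'$ at $u\neq v$ if the projection $h$ of some $g\in\mathcal F$ onto $v,u$ satisfies
$$h(a,a')+h(b,b')<h(a,b')+h(b,a').\tag{1}$$
The link is *soft* if a term on the right is finite, that is, if $b'\in N_u(a)$ or $a'\in N_u(b)$. The *classes* are the connected components of the graph formed by the arcs and links. Reversing the arcs of a class $X$ gives a class $X^{-1}$. A class without soft links is *rigid*.

For an arc $ab$ at $v$, let $T(ab)=\{u:N_u(a)\cap N_u(b)=\emptyset\}$. This set contains $v$. Directly from (1), we get:

$(*)$ If $u\in T(ab)\setminus\{v\}$, $a'\in N_u(a)$ and $b'\in N_u(b)$, then $ab$ is linked to $a'b'$.

*Step 1: A non-rigid class $X$ differs from $X^{-1}$.* Otherwise there is a walk from an arc $ab$ to $ba$ that uses a soft link. For each link on the walk, take a fresh copy of its objective $g$. Forbid all labels of its two variables outside the two arcs. Add label costs such that both terms on the left of (1) are zero and both terms on the right are positive.

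Glue consecutive copies at their common variable, and let $H$ be the projection onto the two end variables. Choosing the first label of every arc, or the second label of every arc, gives $H(a,b)=H(b,a)=0$. Every switch between first and second labels has positive cost, so $H(a,a)$ and $H(b,b)$ are positive. Switching once, at the soft link, shows that one of them is finite. This is a conflict.

*Step 2: Rigid classes.* Let $X$ be rigid and let $ab\in X$ be an arc at $v$. For each $u$, the sets $N_u(a)$ and $N_u(b)$ are equal or disjoint. Otherwise, a common element and an element of only one of them would give a soft link.

We claim that $T$ is constant on $X$. Let $ab$ be linked to $a'b'$ at $u$. Since $a'\in N_u(a)\setminus N_u(b)$, we have $u\in T(ab)$. Suppose that $t\in T(a'b')\setminus T(ab)$, so that $t\notin\{u,v\}$. Choose $y\in Y$ using $a,a'$ and $y'\in Y$ using $b,b'$. Their labels $e=y_t$ and $e'=y'_t$ are distinct.

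A solution using $b$ and $e$ cannot use $a'$, because $a'\notin N_u(b)$. It cannot use $b'$ either, because $e\notin N_t(b')$. Hence a large cost on all labels of $u$ except $a',b'$ links $ab$ to $ee'$. This link is soft, since $e'\in N_t(b)=N_t(a)$. This contradiction shows $T(a'b')\subseteq T(ab)$, and the claim follows by symmetry.

For a non-empty set $T\subseteq V$, call two solutions in $Y$ *$T$-adjacent* if they agree on some variable of $T$. This relation splits $Y$ into *$T$-components*. If $a$ is a label of a variable in $T$, all solutions using $a$ lie in one component $[a]_T$.

Now let $T$ be the common value on $X$. Linked arcs give the same pair $([a]_T,[b]_T)$, so this pair is constant on $X$. Its two entries are different. To see this, fix $y'\in Y$ using $b$, and let
$$Z=\{y\in Y: y_uy'_u\in X\text{ for some }u\in T\}.$$
By $(*)$, we may replace "some" by "all". Thus $Z$ is closed under $T$-adjacency. It contains the solutions using $a$, but not $y'$.

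*Step 3: The orders.* For every non-empty $T\subseteq V$, fix a linear order of the $T$-components. Call a rigid class *positive* if $[a]_T$ precedes $[b]_T$ for its arcs $ab$, where $T=T(ab)$. From each pair $X,X^{-1}$ of non-rigid classes, declare one to be positive. Write $a<b$ if $ab$ lies in a positive class. By Steps 1 and 2, this defines a tournament at every variable. It remains to exclude cyclic triangles.

Suppose that $a<b<c<a$ at $v$, and let $h$ link $ab$ to an arc $a'b'$ at $u$. Then
$$a',b'\notin N_u(c).\tag{2}$$
Otherwise $\delta(x)=h(x,b')-h(x,a')\in[-\infty,\infty]$ is defined for $x=a,b,c$. By (1), we have $\delta(a)>\delta(b)$. So $\delta(a)>\delta(c)$ or $\delta(c)>\delta(b)$. Then $ac$ or $cb$ is linked to $a'b'$ and hence positive, a contradiction.

Choose $c'\in N_u(c)$. By (2), $bc$ is linked to $b'c'$, and $ca$ is linked to $c'a'$. So $a',b',c'$ is again a cyclic triangle. Applying (2) to these two links gives $b'\notin N_u(a)$ and $a'\notin N_u(b)$. Thus the original link is not soft. By induction along links, the class of $ab$ is rigid. The same holds for $bc$ and $ca$.

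Furthermore, $(*)$ and (2) give $T(ab)\subseteq T(bc)$. By rotation, the three arcs have the same set $T$. But then $[a]_T,[b]_T,[c]_T$ are cyclically ordered, which is impossible.

*Step 4: Submodularity.* Let $g\in\mathcal F$ and let $y,y'\in Y$ be distinct. Put $Q=\{z\in Y:z_v\in\{y_v,y'_v\}\ \forall v\}$. We view $Q$ as a set of 0-1 vectors on the variables where $y$ and $y'$ differ, with $0$ for the smaller label.

Minimize the average of $g$ over all convex combinations of $Q$ with barycenter $m=(\frac12,\dots,\frac12)$. By LP duality, there is a rational linear function $\ell$ such that $m\in\operatorname{conv}F$, where $F$ is the set of minimizers of $g+\ell$ on $Q$.

Let $z,z'$ be adjacent vertices of $\operatorname{conv}F$. Perturb $\ell$ slightly and put large costs on the labels outside $Q$. This makes $z$ and $z'$ the only minimizers of an objective in $\mathcal F$. Hence the arcs $z_vz'_v$ with $z_v\ne z'_v$ are pairwise linked, and $z,z'$ are comparable.

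A vertex of $\operatorname{conv}F$ with maximum coordinate sum therefore has only smaller neighbors. It thus dominates the whole polytope, including $m$, and so it equals $y\vee y'$. In the same way, $y\wedge y'\in F$. Since $\ell$ is linear, we obtain $g(y\wedge y')+g(y\vee y')\le g(y)+g(y')$. Letting the multiplicity of $\varphi_i$ tend to infinity gives the inequality for $\varphi_i$. $\square$

### 3.2 Integrality and a Min-Max Formula

In this subsection, $f$ may be any submodular function with values in $\mathbb Z\cup\{\infty\}$ on a product of finite chains. For $y\in Y\setminus\{y^0\}$, put
$$A_y=\chi(y)-\chi(y^0),\qquad \beta_y=f(y^0)-f(y)+\mu,\qquad \Delta(y)=\{v:y_v\ne y^0_v\}.$$
We use the uncrossing technique of Edmonds and Giles [EG77].

**Lemma 3.2.** *For all multipliers $\lambda\ge0$, there are multipliers $\lambda'\ge0$ with $\sum\lambda'_yA_y=\sum\lambda_yA_y$ and $\sum\lambda'_y\beta_y\ge\sum\lambda_y\beta_y$ such that the rows $A_y$ with $\lambda'_y>0$ form a TU matrix. Moreover, every such $y$ is comparable with $y^0$.*

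*Proof.* The $\lambda'\ge 0$ satisfying the first two conditions form a compact set, because the first condition fixes $\sum\lambda'_y|\Delta(y)|$. Let $\rho(y)=\sum_v(\operatorname{rank}y_v-\operatorname{rank}y_v^0)$, and choose $\lambda'$ in this set maximizing $\sum\lambda'_y\rho(y)^2$.

Suppose that some $y$ in the support is incomparable with $y^0$. Decrease $\lambda'_y$ slightly, and increase the multipliers of $y\wedge y^0$ and $y\vee y^0$ by the same amount. This preserves both conditions, by submodularity and $\mu\ge0$. It also increases the maximized sum. Hence the support splits into a set $U$ of solutions above $y^0$ and a set $L$ of solutions below $y^0$.

Suppose next that $y,y'\in U$ are incomparable and $\Delta(y)\cap\Delta(y')\ne\emptyset$. Then $y\wedge y'\neq y^0$, and shifting weight from $y,y'$ to $y\wedge y',y\vee y'$ gives the same contradiction. So any two members of $U$ that change a common variable are comparable. The same holds in $L$.

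In particular, the members of $U$ strictly above a given $y\in U$ form a chain. Let the parent of $y$ be the least of them, or a new root $o$ if there is none. Define parents in $L$ symmetrically, with the same root. This gives a tree. We identify the row $A_y$ with the edge between $y$ and its parent. Direct the edges of $U$ towards $o$ and the edges of $L$ away from $o$.

Fix a variable $v$. The members of $U$ that change $v$ form a path to $o$, along which $y_v$ is monotone. The members of $L$ that change $v$ form such a path from $o$. So for $a\neq y^0_v$, column $(v,a)$ is the incidence vector of a possibly empty directed path. Column $(v,y_v^0)$ is the negative of such a vector. Up to column signs, the matrix is a network matrix, and hence it is TU [Sch86, Section 19.3]. $\square$

**Theorem 3.3.** *For integral bounds $l\le u$, the polytope $W_\mu\cap[l,u]$ is integral.*

*Proof.* Assume that the polytope is non-empty, and minimize an integral linear objective over it. Apply Lemma 3.2 to an optimal dual solution, keeping the multipliers of the bounds. The optimal value does not change if we retain only the bounds and the rows in the support of $\lambda'$. This relaxation has a TU matrix and integral data, so its value is an integer. A rational polytope on which every integral objective has an integral optimal value is integral [Sch86, Section 22.1]. $\square$

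**Theorem 3.4.** *We have*
$$\mathrm{int}_{1,\mu}=\mathrm{cont}_{1,\mu}=\max_{S}\ \sum_{y\in S}\left(f(y^0)-f(y)+\mu\right),$$
*where $S$ ranges over the subsets of $Y\setminus\{y^0\}$ whose sets $\Delta(y)$ are pairwise disjoint. For $\mu=0$, the maximum is attained with $|S|\le2$.*

*Proof.* Let $w$ be a continuous optimum. The $\ell_1$-norm is linear on the box $[\lfloor w\rfloor,\lceil w\rceil]$, so Theorem 3.3 gives the first equation.

By LP duality,
$$\mathrm{cont}_{1,\mu}=\max\left\{\sum\lambda_y\beta_y:\lambda\ge0,\ \left\|\sum\lambda_yA_y\right\|_\infty\le1\right\}.$$
By Lemma 3.2, we can restrict this program to a TU set of rows, and so it has an integral optimum. Its integral feasible points are exactly the incidence vectors of the sets $S$, as the columns $(v,y_v^0)$ show.

The optimal set $S$ found in this way consists of solutions comparable with $y^0$. For $\mu=0$, replace its members above $y^0$ by their join and those below $y^0$ by their meet. By submodularity, the sum does not decrease. $\square$

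For example, let $f$ be zero on $Y$ and $\mu=1$. The formula then concerns the least number of variables that must be fixed to leave $y^0$ as the only solution. This number equals the largest number of other solutions that differ from $y^0$ on disjoint sets.

### 3.3 Polynomial Solvability

The next statement is known [KŽ13, FŽ17]. We derive it from Lemma 3.1 to match our hypothesis exactly.

**Lemma 3.5.** *If $\Gamma$ has no conflict, its instances can be minimized in polynomial time, also with rational label costs.*

*Proof.* Take the variable set $D^3$. For each $\varphi\in\Gamma$ and all tuples $x^1,x^2,x^3$ on which $\varphi$ is finite, impose $\varphi$ on the variables $(x^1_j,x^2_j,x^3_j)_j$. The three coordinate maps $D^3\to D$ are feasible solutions.

Sort them componentwise by three meet-join steps, using the orders of Lemma 3.1. This gives maps $s_1\le s_2\le s_3$ with
$$\sum_{i=1}^3\varphi\left(s_i(x^1,x^2,x^3)\right)\le\sum_{i=1}^3\varphi(x^i).$$
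Every unary cost function satisfies this with equality. Moreover, $s_2$ is a majority operation, that is, $s_2(a,a,b)=s_2(a,b,a)=s_2(b,a,a)=a$.

So $\Gamma$, together with all unary costs, has a fractional polymorphism with a majority operation in its support. Thapper and Živný [TŽ17] show that the Sherali–Adams relaxation of level $(2,3)$ is exact for such languages. This is an LP of polynomial size. A minimizer is found by fixing the variables one at a time through large label costs. $\square$

*Proof of Theorem 2.2(a).* By Lemma 3.1 and Theorems 3.3 and 3.4, only the algorithm is missing.

Let $R=f(y^0)-\min f+1$. Then $-R\chi(y^0)\in W_\mu$, so we may restrict $w$ to $[-nR,nR]^{V\times D}$. Prescribed integral bounds are treated in the same way. Separation over $W_\mu$ amounts to minimizing $f(y)+w^\top\chi(y)$ over $y\ne y^0$. This takes at most $n|D|$ applications of Lemma 3.5.

Let $p\in\mathbb N$, and let $\theta$ be the piecewise linear function that interpolates $|t|^p$ at the integers. It is convex, and its epigraph is easy to separate. The ellipsoid method [GLS88] thus finds a minimizer $w^*$ of $\sum_e\theta(w_e)$ over $W_\mu$ and the box in polynomial time.

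This objective is affine on $[\lfloor w^*\rfloor,\lceil w^*\rceil]$. We compute an optimal vertex of the intersection of $W_\mu$ with this smaller box. It is integral by Theorem 3.3, so it is an optimal integral modification.

For $p=\infty$, use binary search for the least integer $\gamma$ such that $W_\mu$ meets $[-\gamma,\gamma]^{V\times D}$, and return a vertex of the intersection. $\square$

## 4 Inverse Problems with Conflicts

The usual gadget reductions are not sufficient here, because the leader can also modify the costs of auxiliary variables. If all improving solutions change the same variable, then penalizing that variable suffices. We therefore need a computation that the follower can complete even after the leader has blocked $n^{1-\varepsilon}$ arbitrary variables.

We first show that a conflict allows us to encode local checks while preserving their locality. Afterwards, we build such a computation from local checks.

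### 4.1 Encoding Local Checks

A *check system* consists of Boolean variables $z_1,\dots,z_m$, a subset $J$ of *reward variables*, and Boolean circuits of fan-in two. Every variable is an input of some circuit. A vector $z$ is *valid* if all circuits accept it, and we require that $z=0$ is valid. Let $z(J)$ be the number of reward variables equal to one.

**Lemma 4.2.** *Suppose that $\Gamma$ has a conflict. From a check system of total circuit size $s$, one can construct in polynomial time an instance of $\Gamma$ with $O(s)$ variables and a solution $y^z$ for every valid $z$ such that:*

*(i) $f(y^z)=f(y^0)-z(J)$, and all other assignments have value at least $f(y^0)+1$;*

*(ii) each $z_i$ equals a fixed coordinate of $\chi(y^z)$;*

*(iii) each coordinate of $\chi(y^z)$ depends only on the inputs of a single circuit.*

*Proof.* Introduce a Boolean variable for each gate. Each gate gives a relation on at most three variables, and each output gives a relation forcing it to one.

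Build a graph $G$ as follows. Every Boolean variable gets a clique with one vertex for each of its two values. Every relation gets a clique with one vertex for each satisfying tuple. A tuple is also adjacent to the values that it contradicts. If there are $N$ cliques, the stable sets of size $N$ correspond bijectively to the valid vectors. Call them $I_z$.

Give each vertex the weight $|J|+1$, and add one for the value $1$ of each reward variable. Then $I_z$ has weight $N(|J|+1)+z(J)$. Every other stable set has weight at most $N(|J|+1)-1$.

Now let $g,h,a,b$ be an instance, a projection and labels as in Definition 2.1. Multiply $g$ by a large integer and add tie-breaking label costs. In this way, each of $h(a,a),h(a,b),h(b,a)$ is attained by a unique assignment, and the strict inequality persists. After adding integral label costs to the two distinguished variables, we have
$$h(a,a)=h(a,b)=h(b,a)=0,\qquad h(b,b)\ge1.$$

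Create a variable for each vertex of $G$. Label $a$ costs zero, label $b$ costs minus the weight of the vertex, and all other labels get a large cost. On each edge of $G$, place a copy of $g$ with fresh auxiliary variables, multiplied by one more than the total weight of $G$.

Each stable set, encoded by the label $b$, has exactly one extension in which all copies of $g$ have value zero. All other assignments have positive value. Let $y^z$ be the extension of $I_z$. This gives (i) and (ii).

Whether the two ends of an edge belong to $I_z$ is determined by the inputs of one circuit. The labels of the two ends in turn determine the auxiliary variables of the edge. This gives (iii). $\square$

### 4.2 A Check System without Bottlenecks

We reduce from the following $\Sigma_2^{\mathrm P}$-complete problem [Sto76]. Given a Boolean formula $\psi$, decide whether there is an $x$ such that $\psi(x,x')$ holds for all $x'$. By padding, we assume that $x,x'\in\{0,1\}^k$, that $\psi$ has size at most $k$, and that $k$ is large.

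In our system, the follower earns a reward by dealing with all strings $x$. It deals with a prefix either by sending it to one of a few exits assigned to that prefix, or by dealing with both extensions of the prefix. A complete string can also be refuted. The leader can cheaply block the exits of all prefixes of one string. However, even a much larger budget leaves the follower only polynomially many strings to refute.

The exits are assigned by an expander. The use of such graphs for $\Sigma_2^{\mathrm P}$-hardness of approximation goes back to Umans [Uma99], see also [TUZ07].

**Lemma 4.3** ([GUV09]). *Fix $\alpha>0$. For all $2\le K\le N$, there is a bipartite graph with $N$ left vertices, left degree $\delta=O((\log N\log K)^{1+1/\alpha})$ and at most $\delta^2K^{1+\alpha}$ right vertices, in which every set $S$ of at most $K$ left vertices has at least $\delta|S|/2$ neighbors. The neighbors of a left vertex can be computed in time polynomial in $\log N$.*

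Fix an integer $r\ge6$. Let
$$q=k^\kappa,\qquad K=q^{r-2},\qquad c=8r+5,$$
where the constant $\kappa\in\mathbb N$ is sufficiently large in terms of $r$. The elements of $[q]^r$ are called *positions*.

Apply Lemma 4.3 with $\alpha=1/r$ to the binary strings of length at most $k$. Then $\delta=O(k^{2r+2})$, so we may assume that $32\delta^2\le q$ and $32\delta c(k+1)\le q$. Since $K^{1+\alpha}\le q^{r-1}$, we can embed 32 disjoint copies of the right side into $[q]^r$. Each string $\sigma$ thus gets a set $E(\sigma)$ of at most $32\delta$ positions, and
$$\Big|\bigcup_{\sigma\in S}E(\sigma)\Big|\ge16K\qquad\text{whenever }|S|=K.\tag{3}$$

**The network.** The nodes are the triples $(j,i,\pi)$ with a *level* $j\in\{0,\dots,k\}$, a *layer* $i\in\{0,\dots,2r\}$ and a position $\pi$. There is an arc from $(j,i-1,\pi)$ to $(j,i,\pi')$ if $\pi$ and $\pi'$ agree outside coordinate $\min\{i,2r+1-i\}$. For $j<k$, there is also an arc from $(j,2r,\pi)$ to $(j+1,0,\pi)$.

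The nodes in layers $0$, $r$ and $2r$ are the *entries*, *middles* and *exits*. Within a level, there is exactly one path from each entry to each middle, and exactly one from each middle to each exit.

**The variables.** Every node has $c$ *slots*. A slot on level $j$ consists of an occupancy bit, a string $\sigma\in\{0,1\}^j$, a witness $x'\in\{0,1\}^k$ and a pointer. The occupied slots at the entries of level $0$ are the *roots*. The occupancy bits at these entries are the reward variables.

**The checks.**

1. All bits of an unoccupied slot are zero.
2. Every occupied slot other than a root points to an occupied slot of a predecessor node, its *parent*. The string of the parent is a prefix of its own string, possibly the whole string.
3. Every occupied slot in a layer $i<2r$ has a child.
4. Every occupied slot with string $\sigma$ at an exit $(j,2r,\pi)$ does at least one of the following.
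   - It *leaves*: $\pi\in E(\sigma)$.
   - It *splits*: $j<k$, and it has children with the strings $\sigma0$ and $\sigma1$.
   - It *refutes* $\sigma$: $j=k$, and $\psi(\sigma,x')$ is false for its witness $x'$.

We use one circuit per node. It reads the slots of at most $2q+1$ nodes and has size $q\,k^{O(1)}$. The exponent depends on $r$, but not on $\kappa$. So the total size is $q^{r+1}k^{O(1)}$. By the choice of $\kappa$, Lemma 4.2 produces an instance with
$$n\le q^{r+2}\tag{4}$$
variables. The construction takes polynomial time.

For $x\in\{0,1\}^k$, let $M_x$ be the set of all slots at the exits $(j,2r,\pi)$ with $0\le j\le k$ and $\pi\in E(x_1\cdots x_j)$. Then $|M_x|\le32\delta c(k+1)\le q$.

**Lemma 4.4.** *Let $z\ne0$ be valid. Then $z(J)\ge1$. If no slot refutes $x$, at least $z(J)$ slots of $M_x$ are occupied.*

*Proof.* Following the parents leads from every occupied slot to a unique root. This gives the first claim.

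From each root, descend through children whose strings are prefixes of $x$. By checks 3 and 4, we can continue until we reach a slot that leaves or refutes $x$. The second case is excluded, so this slot lies in $M_x$. Different roots give different slots, because parents are unique. $\square$

The next lemma shows that there is no bottleneck. Its routing step follows the counting argument for nonblocking networks [Can71].

**Lemma 4.5.** *Let $\psi$ be a NO-instance and let $B$ be a set of at most $K$ nodes. Then there is a valid $z$ with $z(J)=1$ in which all slots at the nodes of $B$ are unoccupied.*

*Proof.* Call a path *blocked* if it meets $B$. Call a position *bad* if, on some level, more than a quarter of the paths from its entry to the middles are blocked, or more than a quarter of the paths from the middles to its exit are blocked. All other positions are *good*.

A node lies on at most $q^r$ entry-middle paths and on at most $q^r$ middle-exit paths. Hence at most $8K$ positions are bad.

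We fill the levels in order. At the start of level $j$, we have at most $2K$ distinct strings of length $j$. They are assigned to entries at good positions, with at most two strings per entry. Level $0$ starts with the empty string at any good position.

*Choosing exits.* Take a maximal matching between these strings and the good positions, where $\sigma$ may be matched to the positions in $E(\sigma)$. If $\sigma$ is unmatched, every position of $E(\sigma)$ is bad or matched. There are at most $10K$ such positions. By (3), fewer than $K$ strings are unmatched. Assign further distinct good positions to them, which is possible since $q^r\ge10K$. Every string now has its own exit.

*Routing.* We route the strings one at a time from their entries to their exits, using one slot at each node of the path. A path is determined by its middle. As both ends are good, at most half of the middles give a blocked path.

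Consider a layer $i\le r$. The current entry reaches $q^i$ nodes of this layer, each for the same number of middles. These nodes can be reached from only $q^i$ entries in total, so together they hold at most $2q^i$ strings. Thus at most a fraction $2/c$ of them have all slots in use. The same bound holds for the layers $i>r$, by counting backwards from the exit.

Full nodes therefore exclude at most a fraction $2(2r+1)/c<1/2$ of the middles. Some middle remains. We occupy a free slot at each node of its path and let consecutive slots be parent and child.

*Continuing.* The matched strings leave. If $j<k$, the unmatched strings split. This gives fewer than $2K$ strings for the next level, at good positions and with two per entry. If $j=k$, every unmatched string can be refuted, because $\psi$ is a NO-instance. $\square$

### 4.3 Integrality Gap and Complexity

The two previous lemmas give the remaining half of the dichotomy.

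*Proof of Theorem 2.2(b).* Choose $r\ge6$ with $(r-5)/(r+2)\ge1-\varepsilon$. Then (4) gives $q^{r-5}\ge n^{1-\varepsilon}$. We use the instance constructed above, and the required solution $y^0$ is the one that belongs to $z=0$.

By (ii), the occupancy bits of $M_x$ correspond to coordinates of $\chi$. Let $w^x$ have the entry $2$ on these coordinates and $0$ elsewhere. Note that $w^x\ge0$ and $(w^x)^\top\chi(y^0)=0$. By (i), a non-negative combination $w$ of these vectors lies in $W_1$ as soon as
$$w^\top\chi(y^z)\ge z(J)+1\qquad\text{for all valid }z\ne0.\tag{5}$$

*YES-instances.* Let $x$ satisfy $\psi(x,x')$ for all $x'$. No slot can refute $x$. By Lemma 4.4, we have $(w^x)^\top\chi(y^z)\ge2z(J)\ge z(J)+1$ for all valid $z\neq0$. Thus
$$\mathrm{int}_{p,\mu}\le2q^{1/p}.\tag{6}$$

*NO-instances.* Let $w$ have at most $K/(2q+1)$ non-zero entries. By (iii), the corresponding coordinates of $\chi(y^z)$ depend only on the slots of a set $B$ of at most $K$ nodes.

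For the vector $z$ from Lemma 4.5, $\chi(y^z)$ and $\chi(y^0)$ agree on the support of $w$. So $y^z$ is still better than $y^0$ by one, and $w\notin W_0$. Every non-zero integer has absolute value at least one, and hence
$$\mathrm{int}_{p,\mu}\ge(q^{r-3}/3)^{1/p}.\tag{7}$$

For large $k$, the ratio of the bounds (7) and (6) exceeds $q^{(r-5)/p}\ge n^{(1-\varepsilon)/p}$. This proves the hardness statements.

For $p\in\mathbb N$, the decision problem lies in $\Sigma_2^{\mathrm P}$. An optimal $w$ has polynomial encoding length by the bound in Section 3.3, which does not use the absence of conflicts. Its feasibility is a statement about all $y\in D^V$.

*The gap.* The number of slots is polynomial in $k$. For large $k$, a valid $z$ therefore refutes at most half of all strings $x$. By Lemma 4.4, the vector
$$\bar w=2\cdot2^{-k}\sum_{x\in\{0,1\}^k}w^x$$
satisfies $\bar w^\top\chi(y^z)\ge2z(J)$, and hence (5). So $\mathrm{cont}_{1,\mu}\le4q$ for every formula $\psi$.

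Now take $\psi$ to be identically false. Then $0\notin W_\mu$, and (7) shows that
$$\frac{\mathrm{int}_{1,\mu}}{\mathrm{cont}_{1,\mu}}\ge \frac{q^{r-4}}{12}\ge n^{1-\varepsilon}.\qquad\square$$

Neither exponent can be improved.

**Proposition 4.6.** *For every language, $\mathrm{int}_{1,\mu}\le(1+n|D|)\,\mathrm{cont}_{1,\mu}$. For fixed $p\in\mathbb N$, an $O(n^{1/p})$-approximation of $\mathrm{int}_{p,\mu}$ can be computed in polynomial time with an $\mathcal{NP}$ oracle.*

*Proof.* Assume that $0\notin W_\mu$, which the oracle can test. Then some inequality of $W_\mu$ has a right-hand side of at least one. Its coefficients lie in $\{0,\pm1\}$, so $\mathrm{cont}_{1,\mu}\ge1$. We also have $\mathrm{int}_{p,\mu}\ge1$.

Given $w\in W_\mu$, round the entries $w_{v,y^0_v}$ down and all other entries up. The result lies in $W_\mu$, and its norm is larger by at most $(n|D|)^{1/p}$. This proves the first claim.

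For the second claim, round the point $w^*$ of Section 3.3, using the oracle for separation. Since $\theta(t)\ge|t|^p$, it satisfies $\|w^*\|_p\le\mathrm{int}_{p,\mu}$. $\square$

### 4.4 Integral Inverse Knapsack and MIP

The proof of Theorem 2.2(b) uses only the conclusions of Lemma 4.2. These can also be obtained with a single knapsack constraint.

**Corollary 4.7.** *The statements of Theorem 2.2(b) hold for the 0-1 knapsack problem with $n$ items and binary encoded data, where the leader modifies the profits.*

*Proof.* Take one item for each vertex of the graph $G$ in Lemma 4.2. The incidence vectors of the sets $I_z$ are exactly the 0-1 solutions of the following equations. Each clique sums to one. For each relation and each of its variables, the tuples setting that variable to $1$, together with the vertex for its value $0$, sum to one.

Aggregate these equations in base $n+1$ to a single equation $\omega^\top y=C$. Use $\omega$ as item sizes and $C$ as capacity. Give item $e$ the profit $(|J|+1)\omega_e$, plus one if it is the value $1$ of a reward variable.

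Then $I_z$ has profit $(|J|+1)C+z(J)$, and every other feasible packing has profit at most $(|J|+1)C-1$. So (i)–(iii) hold for the negated profit, with $y$ in place of $\chi(y)$. $\square$

Consequently, for every $p\in[1,\infty)$, neither the integral inverse knapsack problem nor the integral inverse MIP lies in co$\mathcal{NP}$, unless $\mathcal{NP}=\text{co}\mathcal{NP}$.

For $p=1$, this is at odds with [LM26, Theorem 3.6 and Corollary 3.7]. Those statements rest on [LM26, Lemma 3.3], which separates the integer points of a norm ball from the cone of feasible cost vectors by a hyperplane. Such a hyperplane need not exist, because the set of integer points is not convex.

Indeed, for an integer $\gamma$, the integer points of the $\ell_1$-ball of radius $\gamma$ have the whole ball as their convex hull. The lemma would therefore imply $\mathrm{int}_{1,0}=\lceil\mathrm{cont}_{1,0}\rceil$, which the gap in Corollary 4.7 disproves unconditionally.

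For $\ell_\infty$ and 0-1 problems, membership in co$\mathcal{NP}$ is not affected. It suffices to test the single modification that moves every cost by $\lfloor\gamma\rfloor$ in favor of $y^0$.

## 5 Conclusion

We classified the integral inverse problems of all finite constraint languages, for modifications of the label costs. Without a conflict, integrality is free for $\ell_1$, and the optimistic and pessimistic problems are polynomial for every fixed $p\in\mathbb N\cup\{\infty\}$. With a conflict, the $\ell_1$ integrality gap is almost linear, and for every finite $p$ the problems are $\Sigma_2^{\mathrm P}$-hard to approximate within $n^{(1-\varepsilon)/p}$.

Two settings lie outside this classification. First, we allow constraints to be combined freely. Problems such as matching restrict how often a variable may occur, and the example in [LM26] shows that polynomial solvability and integrality can then differ. Second, the leader might be allowed to change only the weights of constraints, or only one coefficient per integer variable. It remains open which integrality gaps occur in these settings.

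## References

[ABSS18] Sara Ahmadian, Umang Bhaskar, Laura Sanità, and Chaitanya Swamy. Algorithms for inverse optimization problems. In *ESA 2018*, volume 112 of *LIPIcs*, pages 1:1–1:14, 2018.

[AH26] Cinar Ari and Robert Hildebrand. Integer maximization over $\ell_p$ balls: Hardness and exact algorithms. arXiv:2609.15114, 2026.

[AO01] Ravindra K. Ahuja and James B. Orlin. Inverse optimization. *Operations Research*, 49(5):771–783, 2001.

[BR21] Aykut Bulut and Ted K. Ralphs. On the complexity of inverse mixed integer linear optimization. *SIAM Journal on Optimization*, 31(4):3014–3043, 2021.

[Can71] David G. Cantor. On non-blocking switching networks. *Networks*, 1(4):367–377, 1971.

[CCJ08] David A. Cohen, Martin C. Cooper, and Peter G. Jeavons. Generalising submodularity and Horn clauses: Tractable optimization problems defined by tournament pair multimorphisms. *Theoretical Computer Science*, 401:36–51, 2008.

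[CDG+15] Xi Chen, Martin Dyer, Leslie Ann Goldberg, Mark Jerrum, Pinyan Lu, Colin McQuillan, and David Richerby. The complexity of approximating conservative counting CSPs. *Journal of Computer and System Sciences*, 81(1):311–329, 2015.

[EG77] Jack Edmonds and Rick Giles. A min-max relation for submodular functions on graphs. *Annals of Discrete Mathematics*, 1:185–204, 1977.

[FM22] András Frank and Kazuo Murota. A discrete convex min-max formula for box-TDI polyhedra. *Mathematics of Operations Research*, 47(2), 2022.

[FŽ17] Peter Fulla and Stanislav Živný. On planar valued CSPs. *Journal of Computer and System Sciences*, 87:104–118, 2017.

[Gal67] Tibor Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[GHJ+26] Christoph Grüne, Dorothee Henke, Berit Johannes, Eva Ley, Maximilian Merkert, James B. Orlin, and Lasse Wulf. On the complexity of partial inverse problems. arXiv:2612.35701, 2026.

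[GLS88] Martin Grötschel, László Lovász, and Alexander Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[GUV09] Venkatesan Guruswami, Christopher Umans, and Salil Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), Article 20, 2009.

[GW23] Christoph Grüne and Lasse Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. arXiv:2311.10540, 2023.

[Joh11] Berit Johannes. *New Classes of Complete Problems for the Second Level of the Polynomial Hierarchy*. PhD thesis, TU Berlin, 2011.

[KŽ13] Vladimir Kolmogorov and Stanislav Živný. The complexity of conservative valued CSPs. *Journal of the ACM*, 60(2), Article 10, 2013. Theorem numbers refer to arXiv:1110.2809.

[LM26] Eva Ley and Maximilian Merkert. Integral inverse optimization problems. Preprint, version of March 12, 2026.

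[RFS13] Julien Roland, José Rui Figueira, and Yves De Smet. The inverse $\{0,1\}$-knapsack problem: Theory, algorithms and computational experiments. *Discrete Optimization*, 10(2):181–192, 2013.

[Sch86] Alexander Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[Sto76] Larry J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):1–22, 1976.

[Tak10] Rustem Takhanov. A dichotomy theorem for the general minimum cost homomorphism problem. In *STACS 2010*, pages 657–668, 2010.

[TUZ07] Amnon Ta-Shma, Christopher Umans, and David Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[TŽ17] Johan Thapper and Stanislav Živný. The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM Journal on Computing*, 46(4):1241–1279, 2017.

[Uma99] Christopher Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *FOCS 1999*, pages 465–474, 1999.
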